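# Backward-Forward ADMM Trains Deep ReLU Networks to Global Optimality in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The dlADMM algorithm of Wang, Yu, Chen and Zhao trains a network by sweeping over its layers backward and then forward. Its guarantee concerns critical points of a relaxed problem. This leaves open 1) whether the resulting network is good, 2) whether the method really escapes vanishing gradients, and 3) whether local updates can reach a global optimum. We settle these questions for a variant of dlADMM on ReLU networks whose weight matrices have spectral norm at most one. The variant keeps the architecture fixed and periodically resets its least active neurons to small values that do not depend on the data. For any $N$ samples and any initialization, at depth $L\ge 10^5N/\varepsilon^4$ and polynomial width, it comes within $O(\varepsilon)$ of the smallest average loss of any 1-Lipschitz function in polynomially many steps. With one hidden layer the training problem is NP-hard. The proof shows that each neuron performs a nonlinear power iteration, so the method can stall only when one layer carries an approximate graph Laplacian that certifies global optimality.

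## 1 Introduction

Layer-wise splitting replaces the nested map of a deep network by auxiliary variables that couple only neighboring layers [2, 3]. Since no product of layer Jacobians is formed, one hopes that the error signal will not fade with depth. Wang et al. [1] developed this idea into dlADMM, which penalizes the hidden constraints, keeps one multiplier at the output, and updates the layers in backward-forward order. Their main theorem states that its limit points are critical.

Three obstacles separate such a theorem from a guarantee of successful training. **1. A critical point can be useless.** The network with zero weights and the best constant output is critical at every depth. **2. Stationarity rates do not exclude vanishing gradients.** They bound differences of successive iterates, which are also small on a plateau. **3. Norm-constrained training is hard.** It is NP-hard for one hidden layer, and global guarantees for regularized networks typically assume infinite width or an oracle for the best neuron.

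We overcome all three for ReLU networks with spectrally bounded weights. This class is used for certified robustness and is known to attenuate gradients [17]. Our algorithm, dlADMM with resets (rdlADMM), returns a network $f$ with
$$R(f(X))\le(1+5\varepsilon)R^*+7\varepsilon N .$$
Here $R$ is the total loss on $N$ samples and $R^*$ is its minimum over all 1-Lipschitz functions. In particular, $R^*$ is a lower bound for every feasible network of every depth and width. The contributions are as follows.

- We prove this bound after polynomially many sweeps, for arbitrary data and from any initial network, including the zero network. It concerns the true forward pass. To our knowledge, it is the first polynomial bound to global optimality for a local method on norm-constrained deep ReLU networks with arbitrary data.
- We identify why the error signal survives. Each layer has a matrix multiplier that the algorithm never computes. Unless these matrices are almost nondecreasing from output to input, some reset neuron grows exponentially.
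- We show that the updates create the required nonlinearity themselves. The reset neurons are linear on the samples, and there is no search over neurons.
- We prove that the problem is NP-hard with one hidden layer, so an assumption on depth is needed.

Section 2 reviews earlier work. Section 3 presents the algorithm, Section 4 states the convergence results, and Section 5 concludes. The remaining proofs are in the Supplementary Materials.

## 2 Related Work

**Splitting methods for deep learning:** Auxiliary variables were used by Carreira-Perpiñán and Wang [2], and ADMM by Taylor et al. [3]. After [1], Zeng et al. [4] proved convergence to KKT points for smooth activations. Liu et al. [5] treated leaky ReLU networks by exact penalties, and Wang and Xu [6] studied splitting for orthogonal networks. Akiyama [7] showed that block coordinate descent can drive the training loss to zero, for strictly monotone activations or for ReLU with skip connections. That result, like kernel-regime analyses of gradient descent [8], does not optimize under a prescribed norm bound.

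**Global optimality of wide networks:** Bach [9] analyzes the convex formulation of one hidden layer, whose neuron subproblem is hard. Chizat and Bach [10] study gradient flow at infinite width. The closest precedent for our mechanism is Wei et al. [11]. They reinitialize a small fraction of the neurons of an infinitely wide two-layer network and exploit the exponential growth of useful ones. Our network is deep and finite, and $2N$ fixed seeds per layer replace their coverage of the whole sphere. Fang et al. [12] give a convex reformulation of infinitely wide deep networks. Jacot et al. [13] describe deep networks by layer Gram matrices, and we borrow this viewpoint and their use of Carathéodory's theorem. We also adapt the monotonicity argument for generalized power methods [14] and the "improve or localize" argument of [15]. Recycling dormant neurons is an existing heuristic [16].

**Lipschitz networks:** The expressiveness of spectrally bounded ReLU networks was long in doubt [17, 18]. Goujon [19] recently proved that they are dense in the 1-Lipschitz maps; see also [20, 21]. We do not use these existence results. The value $R^*$ is itself that of a convex program, and our question is whether a local training method finds a network that attains it. The link between the ReLU and Laplacians in our proof is a dynamic version of the Beurling–Deny criterion [22].

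**Table 1: Notation**

| Notation | Description |
|---|---|
| $L,\ n,\ N$ | Number of layers, hidden width, number of samples ($N\ge2$) |
| $X=a_0$ | Input matrix with columns $x_1,\dots,x_N$ |
| $z_l,\ a_l$ | Pre-activations and activations, with one row per neuron |
| $\sigma$ | Entrywise ReLU |
| $\mathbf 1,\ e_i$ | All-ones row and $i$-th unit row of length $N$ |
| $J$ | Centering matrix $I-\mathbf 1^\top\mathbf 1/N$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_2$ | Frobenius norm and spectral norm |

## 3 The rdlADMM Algorithm

### 3.1 Problem Formulation

The training problem is that of [1], with the indicator of the spectral unit ball as regularizer.

**Problem 1.**
$$\min R(z_L)\quad\text{s.t.}\quad z_l=W_la_{l-1}+b_l\mathbf 1,\ \ \|W_l\|_2\le1\ \ (l\le L),\qquad a_l=\sigma(z_l)\ \ (l<L).$$

Other norm bounds reduce to this case by the homogeneity of $\sigma$. We relax the hidden constraints as in [1], and give each layer a small slack matrix $E_l$ with $N$ columns. Put
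$$t_l=W_la_{l-1}+\delta E_l+b_l\mathbf 1 .$$

**Problem 2.**
$$\min\ R(z_L)+\frac\nu2\sum_{l<L}\big(\|z_l-t_l\|^2+\|a_l-\sigma(z_l)\|^2\big)\quad\text{s.t.}\quad z_L=t_L,\ \ \|[W_l,E_l]\|_2\le1\ \ (l\le L).$$

The slack has the effect of adding the ridge $\delta^2I$ to $a_{l-1}^\top a_{l-1}$. The *current network* $f$ uses only the $W_l$ and $b_l$, so it is always feasible for Problem 1.

### 3.2 The rdlADMM algorithm

We use the same penalty $\nu$ for the output constraint, whose multiplier is $u$. Write $\hat z_l=z_l$ for $l<L$ and $\hat z_L=z_L+u/\nu$. The augmented Lagrangian is
$$\mathcal L=R(z_L)-\frac{\|u\|^2}{2\nu}+\frac\nu2\sum_{l\le L}\|\hat z_l-t_l\|^2+\frac\nu2\sum_{l<L}\|a_l-\sigma(z_l)\|^2. \tag{1}$$

**Algorithm 1: rdlADMM**

1. Take any feasible network. Compute $z_l,a_l$ by a forward pass, and set $E_l=0$ and $u=-\nabla R(z_L)$.
2. Repeat the following *epoch*.
   - Reset $2N$ neurons in each hidden layer. Then update the weights of all layers.
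   - Perform $T$ *sweeps*. Each sweep visits $l=L,\dots,1$ and then $l=1,\dots,L$.
     - If $l<L$, update the weights of layers $l$ and $l+1$, and then $(z_l,a_l)$.
     - If $l=L$, update the weights of layer $L$, and then $(z_L,u)$.

Apart from the slack and the resets, this differs from [1] in three ways. The weight step is iterated to a tolerance, $z_l$ and $a_l$ are updated together, and $u$ is updated whenever $z_L$ is.

### 3.3 The Quadratic Approximation and Resets

A small parameter $s>0$ sets both the tolerance and the size of the reset neurons.

**1. Update $(W_l,E_l,b_l)$.** Eliminate $b_l$ by exact minimization. Apply projected gradient steps to $\|\hat z_l-t_l\|^2$ over $\|[W_l,E_l]\|_2\le1$, enough of them to bring it within $s^4$ of its minimum. The projection clips singular values at one.

For a convex function with $H$-Lipschitz gradient, these steps with step size $1/H$ are monotone, and the error after $j$ steps is at most $H\,\mathrm{diam}^2/(2j)$ [23, Theorem 3.1]. Here $H=2(\|a_{l-1}J\|_2^2+\delta^2)$, and $\mathrm{diam}^2$ is at most four times the number of rows.

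**2. Update $(z_l,a_l)$.** Replace the two adjacent linear penalties by a quadratic approximation. With
$$\bar z=z_l-\tfrac12(z_l-t_l),\qquad \bar a=a_l+\tfrac12W_{l+1}^\top(\hat z_{l+1}-t_{l+1}),$$
choose
$$(z_l,a_l)\in\arg\min_{z,a}\ \|a-\sigma(z)\|^2+2\|z-\bar z\|^2+2\|a-\bar a\|^2. \tag{2}$$
This problem separates over entries. In each entry, $a=(\sigma(z)+2\bar a)/3$, and $z$ is the better of
$$\min(\bar z,0)\qquad\text{and}\qquad\max\big((3\bar z+\bar a)/4,\,0\big). \tag{3}$$

**3. Update $(z_L,u)$.** As in [1],
$$z_L\leftarrow\arg\min_z\ R(z)+\langle u,z\rangle+\tfrac\nu2\|z-t_L\|^2,\qquad u\leftarrow u+\nu(z_L-t_L). \tag{4}$$

**4. Reset.** In each hidden layer, select the $2N$ neurons whose rows of $a_lJ$ have the smallest norms. Add their mean contribution to $b_{l+1}$ and set their columns of $W_{l+1}$ to zero. Then set their rows of $[W_l,E_l]$ to zero and replace them by the *seeds*
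$$z=a=se_i+b\mathbf 1\quad\text{with bias }b,\qquad i=1,\dots,N,\quad b\in\{0,1\}.$$

**5. Merge (optional).** This step frees neurons in a narrower network. For each neuron $(z,a)$ of a layer, the triple $(Jz^\top zJ,\ Ja^\top aJ,\ \|a-\sigma(z)\|^2)$ lies in a space of dimension $N^2-N+1$. By Carathéodory's theorem, the sum of these triples is a nonnegative combination of at most $N^2-N+1$ of them. The coefficients can be found by linear elimination. Multiply each neuron by the square root of its coefficient.

The centered Gram matrices are unchanged, so $z_lJ$ and $a_lJ$ are multiplied on the left by orthogonal matrices $U$ and $U'$. Replace $[W_l,E_l]$ by $U[W_l,E_l]$ and $W_{l+1}$ by $W_{l+1}U'^\top$. Adjust the biases so that $z_l-t_l$ is multiplied by $U$ and $t_{l+1}$ is unchanged. This preserves $\mathcal L$. If $n\ge N^2+N+1$, it leaves at least $2N$ zero neurons.

## 4 Convergence Analysis

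### 4.1 Assumptions

**Assumption 1 (Data and Loss).** The inputs satisfy $\|x_i\|\le1$. The loss $R$ is convex and nonnegative, with 1-Lipschitz gradient. For some $D\ge1$ and all $t$,
$$\|t\|\le D\,(1+R(t)+\|tJ\|).$$

The two constants equal to one are normalizations. The last condition only keeps the output bias bounded. The square loss $\frac12\|t-y\|^2$ satisfies it with $D=1+\|y\|$.

Cross-entropy with $m$ free logits and one logit fixed at zero satisfies it with $D=3\sqrt{mN}$, provided every class occurs. Indeed, a sample of any class shows that no mean logit exceeds the mean logit of that class by more than $R(t)+2\|tJ\|$.

Define
$$R^*=\min\{R(Y):\ \|Y_i-Y_j\|\le\|x_i-x_j\|\ \text{ for all columns } i,j\},$$
and fix a minimizer $Y$. Feasible points satisfy $\|YJ\|\le\|XJ\|\le\sqrt N$, so the minimum is attained. Let $R_0\ge R^*$ be the loss of the initial network, and put $\beta=\max(1,R_0/N)$.

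**Assumption 2 (Architecture and Parameters).** Let $0<\varepsilon\le1$ and $L\ge10^5N/\varepsilon^4$. With a sufficiently large absolute constant $C_0$, set
$$\nu=L/\varepsilon,\qquad\delta=1/\nu,\qquad\Lambda=\lceil C_0D\beta\nu\rceil,\qquad T=\Lambda^3,\qquad s=\Lambda^{-32}.$$
Either $n\ge\Lambda^{130}$, or $n\ge N^2+N+1$ and every reset is preceded by a merge.

We have not optimized the exponents. Throughout, $O(\cdot)$ hides absolute constants that do not depend on $C_0$. We write $\iota=\Lambda^3s^2=\Lambda^{-61}$.

### 4.2 Key Properties

The analysis rests on three properties. The third takes the place of the subgradient bound in [1].

**Property 1 (Boundedness).** Every iterate satisfies $u=-\nabla R(z_L)$ and
$$\mathcal L\ge R(t_L)+\frac{\nu-1}2\|z_L-t_L\|^2+\frac\nu2\sum_{l<L}\big(\|z_l-t_l\|^2+\|a_l-\sigma(z_l)\|^2\big). \tag{5}$$
If $\mathcal L\le2\beta N$, then in every layer
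$$\|z_lJ\|,\ \|a_lJ\|\le6\sqrt{\beta N},\qquad\|\hat z_l-t_l\|,\ \|a_l-\sigma(z_l)\|\le8\sqrt\beta,$$
and $\|z_L-Y\|\le\Lambda$.

**Property 2 (Sufficient Descent).** A weight update does not increase $\mathcal L$. Updates (2) and (4) decrease $\mathcal L$ by at least the squared norm of the change in $(z_l,a_l)$ and in $\hat z_L$, respectively. If $\mathcal L\le2\beta N$, the reset of all layers increases $\mathcal L$ by at most $\iota$.

**Property 3 (Optimality Gap Bound).** Suppose that $\mathcal L\le2\beta N$ when the sweeps of an epoch begin, and that these sweeps decrease $\mathcal L$ by at most $2\iota$. Then $\mathcal L\le R^*+\varepsilon N/2$ when they begin.

Thus the method cannot stall on a plateau far above the optimum.

**Theorem 1.** *Under Assumptions 1 and 2, Properties 1–3 hold.*

The proof is in Supplement B. The main result follows from it.

**Theorem 2 (Convergence to Global Optimality).** *Under Assumptions 1 and 2, start Algorithm 1 from any feasible network. At all times after $\Lambda^{65}$ sweeps, the current network satisfies*
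$$R(f(X))\le(1+5\varepsilon)R^*+7\varepsilon N .$$
*The number of arithmetic operations, singular value decompositions and solutions of (4) used by these sweeps and their resets is polynomial in $L$, $1/\varepsilon$, $\beta$, $D$ and the layer widths.*

*Proof.* Let $\mathcal L_j$ be the value of $\mathcal L$ when the sweeps of epoch $j=0,1,\dots$ begin. We claim that
$$\mathcal L_j\le\max\{R_0-j\iota,\ R^*+\varepsilon N/2\}+\iota .$$
The right side is at most $2\beta N$. The case $j=0$ follows from Property 2. If the sweeps of epoch $j$ decrease $\mathcal L$ by more than $2\iota$, then $\mathcal L_{j+1}\le\mathcal L_j-\iota$. Otherwise, Properties 2 and 3 give $\mathcal L_{j+1}\le R^*+\varepsilon N/2+\iota$. This proves the claim.

Since $R_0/\iota\le\Lambda^{62}-1$, we have $\mathcal L\le R^*+\varepsilon N$ at all times after $\Lambda^{62}$ epochs, that is, after $\Lambda^{65}$ sweeps.

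Every layer of $f$ is 1-Lipschitz and $\|\delta E_l\|\le\delta\sqrt N$. Hence
$$\|f(X)-t_L\|\le\sum_{l<L}\big(\|z_l-t_l\|+\|a_l-\sigma(z_l)\|\big)+\varepsilon\sqrt N .$$
Assumption 1 gives $\|\nabla R\|^2\le2R$, so $\sqrt{2R}$ is 1-Lipschitz. By (5) and the Cauchy–Schwarz inequality,
$$\sqrt{2R(f(X))}\le\sqrt{(1+2L/\nu)\,2\mathcal L}+\varepsilon\sqrt N .$$
Squaring gives $R(f(X))\le(1+\varepsilon)(1+2\varepsilon)\mathcal L+\varepsilon N\le(1+5\varepsilon)\mathcal L+\varepsilon N$, which implies the stated bound. The operation count follows from Section 3.3 and Property 1. ∎

The resets are needed for a guarantee from every initialization: without them, the hidden layers of the zero network stay zero. The next theorem, proved in Supplement C, shows that depth matters too. A related reduction for weight decay appears in [24].

**Theorem 3 (Hardness at Depth Two).** *For $L=2$, $n\ge N$, scalar outputs and the square loss, it is NP-hard to approximate the optimal value of Problem 1 within additive error one. This holds for inputs in the unit ball and polynomially bounded integer labels.*

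## 5 Conclusion and Future Work

Backward-forward splitting with resets trains deep, spectrally bounded ReLU networks to global optimality in polynomially many steps. The gain comes from depth. The layer multipliers are almost monotone, so in a deep network two consecutive ones nearly agree, and at that layer a local test certifies a global optimum.

The result is theoretical. It assumes full batches and exact arithmetic, its exponents are far from practical, and we report no experiments. Clipping singular values also gives up the quadratic cost per step of [1]. It remains open whether the slack can be removed and whether a single weight step per visit suffices.

## References

[1] J. Wang, F. Yu, X. Chen, L. Zhao. ADMM for efficient deep learning with global convergence. KDD, 2019.

[2] M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. AISTATS, 2014.

[3] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, T. Goldstein. Training neural networks without gradients: A scalable ADMM approach. ICML, 2016.

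[4] J. Zeng, S.-B. Lin, Y. Yao, D.-X. Zhou. On ADMM in deep learning: Convergence and saturation-avoidance. JMLR 22, 2021.

[5] W. Liu, X. Liu, X. Chen. An inexact augmented Lagrangian algorithm for training leaky ReLU neural network with group sparsity. arXiv:2205.05428.

[6] J. Wang, R. Y. D. Xu. Splitting and alternating minimization methods for training orthogonal deep feedforward networks. arXiv:2611.14855.

[7] S. Akiyama. Block coordinate descent for neural networks provably finds global minima. NeurIPS, 2025.

[8] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[9] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 18, 2017.

[10] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[11] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

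[12] C. Fang, Y. Gu, W. Zhang, T. Zhang. Convex formulation of overparameterized deep neural networks. arXiv:1911.07626.

[13] A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. NeurIPS, 2022.

[14] M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. JMLR 11, 2010.

[15] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

[16] G. Sokar, R. Agarwal, P. S. Castro, U. Evci. The dormant neuron phenomenon in deep reinforcement learning. ICML, 2023.

[17] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[18] S. Neumayer, A. Goujon, P. Bohra, M. Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233.

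[19] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

[20] D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560.

[21] Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.

[22] A. Beurling, J. Deny. Espaces de Dirichlet I: Le cas élémentaire. Acta Math. 99, 1958.

[23] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 2009.

[24] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via max-cut and zonotopes. Preprint, 2023.

[25] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. AMS 17, 1966.

# Supplementary Materials

## A Lemmas for the Proofs of Properties

Lemmas 1–3 concern one layer, with input $a$ and target $\hat z$. Put
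$$K(a)=J(a^\top a+\delta^2I)J,\qquad\mathcal T(a)=\{Wa+\delta E+b\mathbf 1:\ \|[W,E]\|_2\le1\}.$$
Two matrices satisfy $B=CA$ for some $\|C\|_2\le1$ if and only if $B^\top B\preceq A^\top A$ [25]. Therefore
$$\mathcal T(a)=\{t:\ Jt^\top tJ\preceq K(a)\}.$$
Let $t^*$ be the projection of $\hat z$ onto this closed convex set, and let $d=\|\hat z-t^*\|$. The projection inequality states that
$$\|t-t^*\|^2\le\|\hat z-t\|^2-d^2\qquad(t\in\mathcal T(a)). \tag{6}$$

**Lemma 1.** *There is a unique $Q\succeq0$ with $\mathbf 1Q=0$ such that*
$$\hat z-t^*=t^*Q,\qquad K(a)Q=Jt^{*\top}(\hat z-t^*). \tag{7}$$
*Put $P=Q(I+Q)^{-1}$. Then $\hat z-t^*=\hat zP$, $\ \|Q\|\le d/\delta$, and*
$$d^2=\langle P,\hat z^\top\hat z\rangle-\langle Q,K(a)\rangle, \tag{8}$$
$$\|\hat z-t\|^2+\langle Q,t^\top t\rangle\ge\langle P,\hat z^\top\hat z\rangle+\|t-t^*\|^2\quad\text{for all }t. \tag{9}$$

We call $Q$ and $P$ the *multipliers* of the layer.

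*Proof.* On the orthogonal complement of the constants, the constraint $Jt^\top tJ\preceq K(a)$ is convex and is strictly satisfied by $t=0$. Slater's theorem gives $Q\succeq0$ with $\mathbf 1Q=0$, $\hat z-t^*=t^*Q$ and $(K(a)-Jt^{*\top}t^*J)Q=0$. This proves (7). Uniqueness follows from $K(a)\succeq\delta^2J$.

Next, $d^2=\|t^*Q\|^2=\operatorname{tr}(QK(a)Q)\ge\delta^2\|Q\|^2$. Since $t^*=\hat z(I+Q)^{-1}$, completing the square gives
$$\|\hat z-t\|^2+\langle Q,t^\top t\rangle=\langle P,\hat z^\top\hat z\rangle+\|(t-t^*)(I+Q)^{1/2}\|^2 .$$
This implies (9), and at $t=t^*$ it gives (8). ∎

**Lemma 2.** *If $t=Wa+\delta E+b\mathbf 1$ with $\|[W,E]\|_2\le1$ and $\|\hat z-t\|^2\le d^2+s^4$, then*
$$\|(\hat z-t)-\hat zP\|\le s^2,\qquad\|W^\top(\hat z-t)-aQ\|\le s^2\sqrt{1+\|Q\|_2}.$$

*Proof.* The first bound follows from (6). For any $A$ of the size of $a$, we have $t+WA\in\mathcal T(a+A)$. By (8) and (9),
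$$\|\hat z-t-WA\|^2\ge\langle P,\hat z^\top\hat z\rangle-\langle Q,K(a+A)\rangle=d^2-2\langle aQ,A\rangle-\langle Q,A^\top A\rangle .$$
Expanding the left side gives
$$2\langle W^\top(\hat z-t)-aQ,\ A\rangle\le s^4+(1+\|Q\|_2)\|A\|^2 .$$
Optimizing over $A$ proves the second bound. ∎

**Lemma 3.** *Let $(\hat z,a)$ and $(\hat z',a')$ satisfy $\|\hat z-\hat z'\|,\|a-a'\|\le\theta\le1$. Suppose that $\|aJ\|$, $d$ and $\|Q\|$ are at most $\Lambda$ for both pairs. Then*
$$\|P-P'\|\le\|Q-Q'\|=O(\Lambda^4\sqrt\theta).$$

*Proof.* Applying to $a'$ the weights that produce $t^*$ gives a point $t''\in\mathcal T(a')$ with $\|t''-t^*\|\le\theta$. Hence $d'\le\|\hat z'-t''\|\le d+2\theta$. By symmetry $d\le d'+2\theta$. Now (6) gives
$$\|t''-t'^*\|^2\le(d'+4\theta)^2-d'^2=O(\Lambda\theta),$$
so $\|t^*-t'^*\|=O(\sqrt{\Lambda\theta})$. By (7),
$$K(a)(Q-Q')=Jt^{*\top}(\hat z-t^*)-Jt'^{*\top}(\hat z'-t'^*)+\big(K(a')-K(a)\big)Q' .$$
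Since $\|t'^*J\|=O(\Lambda)$ and $\|K(a')-K(a)\|=O(\Lambda\theta)$, the right side has norm $O(\Lambda^2\sqrt\theta)$. The left side has norm at least $\delta^2\|Q-Q'\|$, and $\delta\ge1/\Lambda$. Finally, $P-P'=(I+Q)^{-1}(Q-Q')(I+Q')^{-1}$. ∎

The last lemma describes the power iteration. Let $g$ be a continuous function on a Euclidean space, with $0\le g(v)\le2\|v\|^2$ and $g(\tau v)=\tau^2g(v)$ for $\tau\ge0$. Let $M$ be symmetric with $I\preceq M\preceq\Lambda I$. Define
$$p(v)=\sqrt{2\|v\|^2+g(v)},\qquad c(v)=p(v)^2-\langle v,Mv\rangle,\qquad\gamma=\Lambda^{-2}.$$
A *step from $v$ with error $\xi$* is any minimizer $v^+$ of $p(\cdot)^2-2\langle\cdot,Mv+\xi\rangle$. Equivalently,
$$v^+\in\arg\min_{v'}\ c(v')+\langle v'-v,M(v'-v)\rangle-2\langle v'-v,\xi\rangle. \tag{10}$$
An *orbit* is a sequence $v_0,v_1,\dots$ of such steps whose errors have norm at most $\omega$, where $\omega=O(\Lambda^{-7})$.

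**Lemma 4.** *Every orbit satisfies $p(v_{k+1})\le\frac12\|M\|_2\,p(v_k)+\omega$. If $c(v_0)\le-\gamma$ and $p(v_0)\le16$, then $\|v_T\|>3\Lambda^3$.*

*Proof.* Write $p_k=p(v_k)$. Minimality along the ray through $v_{k+1}$ gives
$$p_{k+1}^2=\langle v_{k+1},Mv_k+\xi_k\rangle. \tag{11}$$
Since $2\|v\|^2\le p(v)^2$, the first assertion follows.

Put $\lambda_k=\langle v_k,Mv_k\rangle/p_k^2$. By (11), the minimum value in the step is $-p_{k+1}^2$. Comparing with the ray through $v_k$ gives the first inequality below. The Cauchy–Schwarz inequality for $M$, applied to (11), gives the second:
$$\lambda_kp_k-\omega\le p_{k+1}\le\sqrt{\lambda_{k+1}\lambda_k}\;p_k+\omega. \tag{12}$$

Let $\kappa=\gamma/1200$. The hypotheses give $\sqrt{\lambda_0}\ge\sqrt{1+\gamma/256}\ge1+2\kappa$. They also give $\langle v_0,Mv_0\rangle\ge\gamma$, so $p_0\ge\Lambda^{-3/2}$. Thus $2T\omega/p_0=O(\Lambda^{-5/2})\le\kappa$.

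Whenever $\sqrt{\lambda_k}\ge1+\kappa$ and $p_k\ge p_0$, (12) yields
$$p_{k+1}\ge(1+\kappa)p_k,\qquad\sqrt{\lambda_{k+1}}\ge\sqrt{\lambda_k}-2\omega/p_0 .$$
By induction these hold for all $k<T$. Hence $2\|v_T\|\ge p_T\ge\Lambda^{-3/2}e^{\Lambda/2400}>6\Lambda^3$. ∎

## B Proof of Theorem 1

### B.1 Proof of Property 1

The identity $u=-\nabla R(z_L)$ holds initially, and the optimality condition of (4) preserves it. Convexity and smoothness then give, for every $t$,
$$R(t)+\frac{\nu-1}2\|z_L-t\|^2\le R(z_L)-\frac{\|u\|^2}{2\nu}+\frac\nu2\|\hat z_L-t\|^2\le R(t)+\frac\nu2\|z_L-t\|^2. \tag{13}$$
The left inequality at $t=t_L$ proves (5).

Let $\mathcal L\le2\beta N$. By (5), the squared norms of the $2L-1$ residuals $z_l-t_l$ and $a_l-\sigma(z_l)$ sum to at most $8\beta N/\nu$. Each norm is therefore at most $3\sqrt\beta$, and their sum is at most $4\sqrt{\beta N}$.

We have $\|t_lJ\|\le\|a_{l-1}J\|+\delta\sqrt N$. Also $\|\sigma(z_l)J\|\le\|z_lJ\|$, because $\sigma$ does not increase pairwise distances. Induction bounds all centered norms by $\sqrt N+L\delta\sqrt N+4\sqrt{\beta N}\le6\sqrt{\beta N}$.

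Next, $\|u\|\le\|\nabla R(t_L)\|+\|z_L-t_L\|\le5\sqrt{\beta N}$, so $\|\hat z_L-t_L\|\le8\sqrt\beta$. Assumption 1 gives $\|t_L\|\le9D\beta N$ and $\|Y\|\le3D\beta N$. Hence $\|z_L-Y\|\le15D\beta N\le\Lambda$. ∎

### B.2 Proof of Property 2

Weight updates are monotone.

As a function of $v=(z_l,a_l)$, the sum $\|z_l-t_l\|^2+\|\hat z_{l+1}-t_{l+1}\|^2$ is at most its linearization plus $\|\Delta v\|^2$, since $\|W_{l+1}\|_2\le1$. Update (2) minimizes the linearization plus $2\|\Delta v\|^2+\|a-\sigma(z)\|^2$. It therefore decreases $\mathcal L$ by at least $\frac\nu2\|\Delta v\|^2$.

Let $r$ and $r^+$ be the values of $z_L-t_L$ before and after (4). Then $\nu\|r^+\|=\|\Delta u\|\le\|\Delta z_L\|\le\|r\|+\|r^+\|$, so $\|r^+\|\le\|r\|/(\nu-1)$. By (13), the decrease of $\mathcal L$ is at least
$$\frac{\nu-1}2\|r\|^2-\frac\nu2\|r^+\|^2\ge\frac\nu4\|r\|^2. \tag{14}$$
The change of $\hat z_L$ is $2r^+-r$, whose squared norm is at most $4\|r\|^2\le\frac\nu4\|r\|^2$.

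Now consider a reset. The selected rows of $a_lJ$ vanish after a merge. Without a merge, their total squared norm is at most $(2N/n)\,36\beta N\le s^4$. Setting rows and columns to zero preserves the spectral constraints.

On the surviving rows, $t_{l+1}$ changes by at most $s^2$ in norm. Each seed has linear residual $se_i$ and no activation residual. Thus each $\|\hat z_l-t_l\|^2$ increases by at most $(17\sqrt\beta+2N)s^2$. Multiplying by $\nu L/2$ gives at most $\iota$. ∎

### B.3 Proof of Property 3

Let $t_l^*,P_l,Q_l$ be given by Lemma 1 for $(\hat z_l,a_{l-1})$ at the moment the sweeps begin. Property 1 applies throughout the sweeps, so all multipliers have norm at most $8\sqrt\beta\,\nu\le\Lambda-2$. For $l<L$ and $v=(z,a)$ with any number of rows, define
$$M_lv=\big(z(2I-P_l),\ a(2I+Q_{l+1})\big),\qquad g(v)=\|a-\sigma(z)\|^2 .$$
Then $I\preceq M_l\preceq\Lambda I$, and the function $c$ of Lemma 4 is
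$$c_l(v)=\langle P_l,z^\top z\rangle-\langle Q_{l+1},a^\top a\rangle+\|a-\sigma(z)\|^2 .$$

**Step 1: The seeds follow orbits.** Each layer is visited $2T$ times. By Property 2 and the Cauchy–Schwarz inequality, the path of each $(z_l,a_l)$, and that of $\hat z_L$, has length at most
$$\theta=\sqrt{2T\cdot2\iota}=2\Lambda^3s .$$
By Lemma 3, the current multipliers stay within $O(\Lambda^4\sqrt\theta)=O(\Lambda^{-10})$ of $P_l,Q_l$.

Lemma 2 shows that at each visit of a hidden layer, with current state $v=(z,a)$,
$$2(\bar z,\bar a)=M_lv+\xi,\qquad\xi=(z\Delta_1,\ a\Delta_2)+\xi'.$$
Here $\|\xi'\|=O(\Lambda s^2)$. The matrices $\Delta_1,\Delta_2$ have norm $O(\Lambda^{-10})$ and annihilate constant rows. Thus (2) is a step with error $\xi$, both for the whole layer and for each row. For the whole layer, $\|\xi\|=O(\Lambda^{-9})$.

For each seed, subtract its initial constant $(b\mathbf 1,b\mathbf 1)$ and divide by $s$. The rescaled seeds start at $(e_i,e_i)$. Stacked together, those of one layer have norm at most
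$$2\sqrt N+\theta/s\le3\Lambda^3 \tag{15}$$
throughout the epoch. Their stacked errors $\xi/s$ have norm $O(\Lambda^{-10}\Lambda^3+\Lambda s)=O(\Lambda^{-7})$. By homogeneity, each rescaled seed with $b=0$ is an orbit for $(M_l,g)$.

A seed with $b=1$ keeps all entries of $z$ positive, since $\theta<1$. Each of its updates is therefore a local minimizer of the convex quadratic obtained from (2) by replacing $g$ with $g_0(v)=\|a-z\|^2$, and so is its global minimizer. Adding $(\mathbf 1,\mathbf 1)$ leaves $g_0$ unchanged, and $M_l(\mathbf 1,\mathbf 1)=2(\mathbf 1,\mathbf 1)$. Hence the rescaled seed is an orbit for $(M_l,g_0)$.

**Step 2: The multipliers do not decay toward the input.** Let $w$ be a unit row. For $g_0$, a step is a linear function of $M_lv+\xi$. So the combination of the rescaled $b=1$ seeds with coefficients $w_i$ is again an orbit. It starts at $(w,w)$, where $p=2$ and $c=w(P_l-Q_{l+1})w^\top$. By (15) its norm never exceeds $3\Lambda^3$. Lemma 4 forces $c>-\gamma$. Therefore
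$$P_{l+1}\preceq Q_{l+1}\preceq P_l+\gamma I\qquad(1\le l<L). \tag{16}$$

**Step 3: Two consecutive multipliers nearly agree.** We have $\|P_1\|_2\le1$. If $\|P_l\|_2\le2/(l+1)$, then (16) gives $\|Q_{l+1}\|_2\le2/l$, and hence $\|P_{l+1}\|_2\le2/(l+2)$. So $\|P_l\|_2,\|Q_{l+1}\|_2\le4/L$ for $l\ge l_0:=\lceil L/2\rceil$. Moreover,
$$\sum_{l=l_0}^{L-1}\operatorname{tr}(P_l-Q_{l+1})\le\operatorname{tr}P_{l_0}\le4N/L .$$
Some index $l_*$ in this range therefore has $\operatorname{tr}(P_{l_*}-Q_{l_*+1})\le9N/L^2$. Write
$$P=P_{l_*},\qquad Q=Q_{l_*+1},\qquad S=P-Q+\gamma I,\qquad\mu_i=S_{ii}+\gamma .$$
Then
$$0\preceq S\preceq(5/L)I,\qquad\mu_i\ge\gamma,\qquad\sum_i\mu_i\le10N/L^2. \tag{17}$$

**Step 4: $P$ is nearly a graph Laplacian.** The rows of $P$ sum to zero. We show that
$$\sum_{i\ne j}\max(P_{ij},0)\le76\,(N/L)^{3/2}. \tag{18}$$

Fix $i$. Let $v_k=(z^k,a^k)$ be the orbit of the rescaled $b=0$ seed that starts at $(e_i,e_i)$ in layer $l_*$. Write $c=c_{l_*}$ and $M=M_{l_*}$.

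Since $\|M\|_2\le2+4/L$, the first part of Lemma 4 gives $p(v_L)\le e^2(2+L\omega)\le16$. The orbit continues for at least $T$ more steps and obeys (15). The second part of the lemma therefore gives $c(v_L)>-\gamma$.

Taking $v'=v_k$ in (10) yields
$$\tfrac12\|v_{k+1}-v_k\|^2\le c(v_k)-c(v_{k+1})+2\omega^2 .$$
As $c(v_0)=S_{ii}-\gamma$, the first $L$ squared increments sum to at most $2S_{ii}+4L\omega^2\le2\mu_i$. Hence
$$\sum_{k<L}\|v_{k+1}-v_k\|\le\sqrt{2L\mu_i}. \tag{19}$$

Put $h=e_iP$. In rescaled variables, the point $(\bar z,\bar a)$ at step $k$ is
$$\tfrac12(Mv_k+\xi_k)=v_k+\tfrac12(-h,h)+\tfrac12\phi_k,$$
where
$$\phi_k=\big(-(z^k-e_i)P,\ \ (a^k-e_i)Q+e_i(Q-P)\big)+\xi_k .$$
Let $F_j$ be the largest absolute value of the $j$-th entry of either component of $\phi_k$, over $k<L$. Write $v_k-v_0$ as a sum of increments and apply the triangle inequality in each entry. With (19) and $\|e_iS\|^2\le\|S\|_2S_{ii}$, this gives
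$$\|F\|\le\frac4L\sqrt{2L\mu_i}+\sqrt{5\mu_i/L}+\gamma+L\omega\le9\sqrt{\mu_i/L}.$$

Consider $j\ne i$ with $h_j>2F_j$. We claim that the $j$-th entries satisfy $z\le0$ and $3z+a\le0$ during the first $L$ steps, and that $z$ falls by at least $h_j/4$ at each step. Initially $z=a=0$. If the two inequalities hold, then
$$\bar z\le z-h_j/4<0,\qquad3\bar z+\bar a\le3z+a-h_j+2F_j\le0 .$$
By (3), the new entries are $z^+=\bar z$ and $a^+=2\bar a/3$. They satisfy $3z^++a^+=\bar z+\frac23(3\bar z+\bar a)\le0$. This proves the claim.

Thus every $j\ne i$ satisfies $\max(h_j,0)\le2F_j+4|z^L_j|/L$. Using (19) again,
$$\Big(\sum_{j\ne i}\max(P_{ij},0)^2\Big)^{1/2}\le(18+4\sqrt2)\sqrt{\mu_i/L}\le24\sqrt{\mu_i/L}.$$
By Cauchy–Schwarz, the left side of (18) is at most $24N(\sum_i\mu_i/L)^{1/2}$. Now (17) proves (18).

**Step 5: Each layer has small $c_l$.** Let $v=(z_l,a_l)$ be the state of a hidden layer when the sweeps begin. We show that
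$$c_l(v)\le O(\Lambda^{-8}). \tag{20}$$

For each row $(z,a)$, let $m$ be the point of $[\min z,\max z]$ closest to zero. Let $v^\circ$ have the rows $(m\mathbf 1,\sigma(m)\mathbf 1)$. The ReLU is affine on the segment from $m$ to each entry of $z$, and the multipliers annihilate constants. Hence
$$c_l\big(v-\tau(v-v^\circ)\big)=(1-\tau)^2c_l(v)\qquad(0\le\tau\le1).$$
Since $\|z-m\mathbf 1\|^2\le2N\|zJ\|^2$, Property 1 gives $\|v-v^\circ\|=O(\Lambda)$.

Let $v^+$ be the result of the first visit to this layer. From $\|v^+-v\|\le\theta$ and Property 1, we get $c_l(v^+)\ge c_l(v)-O(\Lambda^2\theta)$. Compare $v^+$ with $v-\tau(v-v^\circ)$ in (10), where $\|\xi\|=O(\Lambda^{-9})$. This gives
$$(2\tau-\tau^2)\,c_l(v)\le O(\Lambda^5s+\tau^2\Lambda^3+\tau\Lambda^{-8}).$$
Taking $\tau=\sqrt s=\Lambda^{-16}$ proves (20).

**Step 6: The Laplacian certifies optimality.** All variables now have their values at the beginning of the sweeps. The weights have just been updated, so $\|\hat z_l-t_l\|^2\le\|\hat z_l-t_l^*\|^2+s^4$. Insert (8) into (1), and drop the nonpositive terms $-\delta^2\operatorname{tr}Q_l$:
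$$\mathcal L\le R(z_L)-\frac{\|u\|^2}{2\nu}+\frac\nu2\Big[\langle P_L,\hat z_L^\top\hat z_L\rangle-\langle Q_1,X^\top X\rangle+\sum_{l<L}c_l(z_l,a_l)+Ls^4\Big].$$
Apply (9) in layer $L$ and the right inequality of (13), both with $t=Y$. Together with (20), they give
$$\mathcal L\le R^*+\frac\nu2\Big[\|z_L-Y\|^2-\|t_L^*-Y\|^2+\langle Q_L,Y^\top Y\rangle-\langle Q_1,X^\top X\rangle\Big]+O(\Lambda^{-6}).$$

The first visit of the epoch is to layer $L$. By (14) and (6), $\|z_L-t_L^*\|\le\sqrt{2\iota}+s^2$. The difference of squares above is therefore at most $2\Lambda\|z_L-t_L^*\|=O(\Lambda^3s)$.

By (16), $Q_L\preceq P+(L-l_*)\gamma I$ and $P\preceq Q_1+(l_*-1)\gamma I$. The multipliers annihilate constants, and $\|YJ\|^2\le\|XJ\|^2\le N$. Hence
$$\langle Q_L,Y^\top Y\rangle-\langle Q_1,X^\top X\rangle\le\langle P,\ Y^\top Y-X^\top X\rangle+L\gamma N .$$
Since the rows of $P$ sum to zero,
$$\langle P,\ Y^\top Y-X^\top X\rangle=\frac12\sum_{i\ne j}P_{ij}\big(\|x_i-x_j\|^2-\|Y_i-Y_j\|^2\big).$$
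Each bracket lies in $[0,4]$, so (18) bounds this by $152(N/L)^{3/2}$. Altogether,
$$\mathcal L\le R^*+76\,\nu(N/L)^{3/2}+\tfrac12\nu L\gamma N+O(\Lambda^{-6}).$$

The second term equals $76N\sqrt{N/L}/\varepsilon$, which is at most $\varepsilon N/4$ by Assumption 2. The third equals $\varepsilon N\nu^2/(2\Lambda^2)\le\varepsilon N/8$. The last is at most $\varepsilon N/8$, since $\varepsilon\ge1/\Lambda$. This proves Property 3 and completes the proof of Theorem 1. ∎

## C Proof of Theorem 3

We reduce from Max-Cut. Take a graph with $p$ vertices, $q\ge1$ edges and maximum cut size $\mathrm{mc}$. Give each vertex two coordinates, so the dimension is $d=2p$.

Form $B\in\{0,\pm1\}^{4q\times d}$ by placing, for each edge, the four rows of the $4\times4$ Sylvester–Hadamard matrix on the coordinates of its endpoints. This matrix maps a sign vector to a vector of $\ell_1$ norm $4$ if the product of the signs is $+1$, and of $\ell_1$ norm $8$ otherwise. Assigning to each vertex the product of its two signs shows that
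$$h:=\max_{\chi\in\{\pm1\}^d}\|B\chi\|_1=4q+4\,\mathrm{mc}.$$

Let $\mu=16q^2$ and $G(w)=\mu\|w\|_1+\|Bw\|_1$. The samples and their labels $y$ are:

- $\pm\frac12$ times each coordinate vector, with label $\mu$;
- $\pm\frac12$ times each row of $B$, with label $1$;
- the origin, with the label that makes all labels sum to zero.

These $N=4p+8q+1$ points lie in the unit ball. For real $r$ and $b$,
$$\sigma(r+b)+\sigma(-r+b)-2\sigma(b)=\max(|r|-|b|,0).$$
So a neuron with weight vector $w$ has correlation with $y$ between $0$ and $G(w)/2$, and zero bias attains the upper value. The maximum of $\langle y,f(X)\rangle$ over feasible networks is therefore $\Phi/2$, where
$$\Phi^2=\max\Big\{\sum_{j\le n}G(w_j)^2:\ \sum_{j\le n}w_jw_j^\top\preceq I\Big\}.$$

For an upper bound, $G(w)$ is the maximum of $\langle\mu\chi+B^\top\psi,w\rangle$ over sign vectors $\chi,\psi$. Since $\|B^\top\psi\|\le8q$ and $\sum_j\|w_j\|^2\le d$,
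$$\Phi^2\le d\,(\mu^2d+2\mu h+64q^2).$$

For a lower bound, let $\zeta\in\{\pm1\}^p$ be a maximum cut. Take a Hadamard matrix of order $k\in[p,2p)$. For each of its rows $\eta$ and each $\pi\in\{\pm1\}$, give vertex $v$ the coordinates $(\eta_v,\pi\eta_v\zeta_v)$. Each of the resulting $2k\le N$ sign vectors has $G=\mu d+h$, and their outer products average to $I$. Dividing them by $\sqrt{2k}$ gives feasible weights. Thus
$$\Phi^2\ge(\mu d+h)^2\ge d\,(\mu^2d+2\mu h).$$

Combining the two bounds,
$$\frac{\Phi^2/d-\mu^2d-8\mu q}{8\mu}\in\big[\mathrm{mc},\ \mathrm{mc}+\tfrac12\big].$$
Since $\Phi$ is polynomially bounded, an inverse-polynomial approximation of $\Phi$ determines $\mathrm{mc}$.

Finally, use the labels $\alpha y$. They sum to zero, so the optimal output bias centers $f(X)$, and then $\|f(X)\|^2\le N$. The optimal value of Problem 1 hence lies in
$$\tfrac12\alpha^2\|y\|^2-\tfrac12\alpha\Phi+[0,N/2].$$
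Knowing it within additive error one gives $\Phi$ within $(N+2)/\alpha$. A polynomially large integer $\alpha$ completes the reduction. ∎
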